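# Sharp Shift Thresholds for Descent in Modified Differential Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murray and Yakowitz proposed adding a shift $\lambda_kI$ to each stagewise Hessian when the gains of differential dynamic programming (DDP) are computed, leaving the value recursion unchanged. They asserted that a descent direction results. We show that this is false for the rule as printed, and we determine how large the shifts must be to give descent for every gradient. The dynamics are affine, there are $n$ stages, and the shifts are chosen without reference to the gradient. The main outcomes are these.

(i) On one scalar, time-invariant problem, where the modified Newton method needs only a shift above 1, the shift required by modified DDP is of exact order $n^2$, however it is varied from stage to stage.

(ii) If the Hessian is bounded below by $-\mu I$, $\mu>0$, the exact worst-case threshold for the effective shift $\lambda_k^2(Q_{uu}+2\lambda_kI)^{-1}$ is $\mu/\sin^2(\pi/(n+1))$.

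(iii) If the Hessian is also bounded above by $\nu I$, with $\mu,\nu$ fixed and the dimensions unrestricted, the worst-case threshold for the shift is asymptotic to $(\mu+\nu)\pi^{-2}\ln n$.

**Key Words.** Optimal control algorithms, differential dynamic programming, regularization, descent directions, lower bounds.

## 1. Introduction

The problem studied here is to choose controls $u_k\in\mathbb R^m$ minimizing

$$V(u)=\sum_{k=1}^nL_k(x_k,u_k),\qquad x_{k+1}=f_k(x_k,u_k),\tag{1}$$

where $n\ge2$ and $x_1$ is given. The losses are twice continuously differentiable. Except in Remark 3.1, the $f_k$ are affine. Unshifted DDP then coincides with Newton's method (Ref. 1, Corollary 4.1), so every difference found below is due to the shifts. We write $g$ and $H$ for the gradient and Hessian of $V$ at a nominal policy $\bar u$.

Section 2 states the algorithm, and Section 3 puts it in matrix form. Section 4 proves the three thresholds. Section 5 gives illustrations, and Section 6 determines how much of the shift must enter the value recursion for the dependence on $n$ to disappear.

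DDP is due to Mayne (Ref. 2; see also Ref. 3). Murray and Yakowitz (Ref. 1) proved its quadratic convergence. For indefinite problems, they replaced their gain formula (6) by the shifted formula (52) and kept their recursion (5), which substitutes the feedback law into the unshifted quadratic. Their abstract and Section 6 claim descent whatever the Hessian may be.

The same substitution is in use today. It is the value update recommended for regularized gains by Tassa, Erez, and Todorov (Ref. 4), and it appears in Ref. 5, Eqs. (58)–(62), and Ref. 6, Section 9.4.4. References 4 and 5 also shift the state Hessian; we treat only the control shift.

A different method results if the shift is added to the loss itself. For affine dynamics, that method is a stagewise implementation of the modified Newton step (Refs. 7 and 8), and it does give descent. If this is what Ref. 1 intended, its assertion is right for that method. Shifted and regularized DDP are analyzed in Refs. 9 and 10, and Ref. 11 stresses that DDP may fail to descend when its subproblems are indefinite. In our examples, by contrast, every shifted stagewise Hessian is positive definite. We know of no earlier counterexample of this kind for the rule of Ref. 1, and of no earlier threshold for it.

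Two tools are borrowed. Lemma 4.1 extends an inequality of Haagerup and de la Harpe (Ref. 12) from nilpotent matrices to triangular ones with nonnegative diagonal. Lemma 4.2 is the classical bound for triangular truncation (Ref. 13). Logarithmic factors of that kind are familiar from the perturbation theory of Cholesky factors (Ref. 14).

## 2. Description of the Modified DDP Algorithm

Let QP denote the quadratic Taylor polynomial about the nominal state and control, and put $\delta x_k=x_k-\bar x_k$. The backward run starts from $J_{n+1}=0$. For $k=n,\dots,1$, it forms

$$Q_k=\mathrm{QP}[L_k+J_{k+1}\circ f_k],\qquad D_k=(Q_k)_{uu},$$

selects a shift $\lambda_k\ge0$, and sets

$$\alpha_k=-(D_k+\lambda_kI)^{-1}(Q_k)_u,\qquad \beta_k=-(D_k+\lambda_kI)^{-1}(Q_k)_{ux},\tag{2}$$

$$J_k(x_k)=Q_k(x_k,\bar u_k+\alpha_k+\beta_k\delta x_k).\tag{3}$$

The sequence of shifts is *admissible* if $D_k+\lambda_kI\succ0$ for all $k$. The forward run, with damping factor $\varepsilon$, applies $u_k=\bar u_k+\varepsilon\alpha_k+\beta_k\delta x_k$. The result is a policy $\bar u+\varepsilon d$, and $d$ is the search direction.

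Adding linear functions of the controls to the losses changes $g$ arbitrarily, but does not affect $H$, $D_k$, or $\beta_k$. When $V$ is quadratic and $H$ is nonsingular, moving $\bar u$ has the same effect. Any rule that selects the shifts from second-order data, with or without restarts, therefore returns the same sequence for all $g$.

We call a sequence *safe* if it is admissible and $g^Td<0$ for every $g\ne0$. We say that it *fails* if it is admissible and $g^Td>0$ for some $g$, and hence for an open cone of gradients.

For comparison, the modified Newton direction $-(H+\lambda I)^{-1}g$ is a descent direction whenever $H\succeq-\mu I$ and $\lambda>\mu$.

## 3. Matrix Form of the Backward Run

A control increment $v$ determines state increments $\delta x_k$ linearly. Define the block unit lower triangular matrix $W$ by

$$(Wv)_k=v_k-\beta_k\delta x_k.$$

For admissible shifts, put

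$$E_k=D_k+2\lambda_kI\succ0,\qquad S_k=\lambda_k^2E_k^{-1}.$$

We call $S_k$ the *effective shift*. Let $\Lambda$, $E$, and $S$ be block diagonal, with blocks $\lambda_kI$, $E_k$, and $S_k$. Finally, define

$$F(v)=v^THv+(Wv)^TE(Wv).\tag{4}$$

**Lemma 3.1.** For admissible shifts,

$$H=W^TEW-\Lambda W-W^T\Lambda,\qquad (H+W^T\Lambda)d=-g,\qquad g^Td=-\tfrac12F(d).\tag{5}$$

The map $g\mapsto d$ is a bijection. Hence the sequence is safe exactly when $F$ is positive definite, and it fails exactly when $F$ takes a negative value.

**Proof.** Put $e=Wv-\alpha$. By (2), the control gradient of $Q_k$ at the increment $\alpha_k+\beta_k\delta x_k=v_k-e_k$ is $-\lambda_k(v_k-e_k)$. Expansion about that point gives

$$Q_k-J_k=-\lambda_k(v_k-e_k)^Te_k+\tfrac12e_k^TD_ke_k=\tfrac12e_k^TE_ke_k-\lambda_kv_k^Te_k.\tag{6}$$

Along the trajectory, $\mathrm{QP}[L_k]=Q_k-J_{k+1}$, and $J_1$ is constant. Summing over $k$ yields

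$$g^Tv+\tfrac12v^THv=\text{const}+\tfrac12e^TEe-v^T\Lambda e.\tag{7}$$

The quadratic terms give the first identity in (5). The linear terms give $g=-(W^TE-\Lambda)\alpha$. Since $Wd=\alpha$, the other two identities follow. The matrix $W^TE-\Lambda$ is block triangular with diagonal blocks $D_k+\lambda_kI$, so it is nonsingular. □

In particular, every admissible sequence is safe when $H\succeq0$. Comparing $v=d$ with $v=0$ in (7) also shows that the full step always changes the quadratic model by $-\frac12\alpha^TE\alpha$. A predicted decrease is therefore no evidence of a negative slope.

**Lemma 3.2.**

(a) If the shifts at the stages after $k$ are admissible, then

$$v_k^TD_kv_k=\min_{v_{k+1},\dots,v_n}\Big[v^THv+\sum_{j>k}v_j^TS_jv_j\Big],\qquad v_1=\dots=v_{k-1}=0.\tag{8}$$

(b) Let the shifts be admissible and positive, and put $X=S^{-1/2}HS^{-1/2}$. Let $Z$ be the unique block lower triangular matrix with symmetric positive definite diagonal blocks such that $Z^TZ=I+X$. Then, for $y=S^{1/2}v$ and $q=Zy$,

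$$\tfrac12F(v)=|Zy|^2+y^TZy=|q|^2+q^TZ^{-1}q.\tag{9}$$

(c) Conversely, let the controls be scalar. Suppose that $H=S^{1/2}(Z^TZ-I)S^{1/2}$, where $S=\mathrm{diag}(s_k)\succ0$ and $Z$ is lower triangular with diagonal entries $z_k>0$. Then the shifts $\lambda_k=s_k(1+z_k)$ are admissible and produce this $S$ and this $Z$.

**Proof.** (a) Sum (6) over the stages after $k$ and take quadratic parts. The bracket in (8) equals

$$v_k^TD_kv_k+\sum_{j>k}\big|E_j^{1/2}(Wv)_j-S_j^{1/2}v_j\big|^2.$$

The coefficient of $v_j$ in the $j$th square is the nonsingular matrix $E_j^{-1/2}(D_j+\lambda_jI)$. The squares can therefore be made to vanish successively.

(b) The matrix $Z=E^{1/2}WS^{-1/2}-I$ has diagonal blocks $I+D_k/\lambda_k\succ0$, and (5) gives $Z^TZ=I+X$. Thus $F(v)=y^T(Z^TZ-I)y+|(Z+I)y|^2$, which is (9).

(c) Use backward induction. Equation (8) gives $D_k=s_k(z_k^2-1)$. Consequently $D_k+\lambda_k=s_kz_k(1+z_k)>0$ and $E_k=s_k(1+z_k)^2$, so $S_k=s_k$. The triangular factor is unique. □

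**Remark 3.1.** For twice continuously differentiable nonlinear dynamics, the backward run is that of a linear-quadratic model. Its dynamics are linearized, its gradient is $g$, and its stage Hessians are those of $L_k+(J_{k+1})_x^Tf_k$. The sufficient conditions below then apply to the tangent of the damped forward run at $\varepsilon=0$, provided that the hypotheses on $H$ are imposed on the Hessian of this model.

## 4. Shifts, Horizon, and Descent

We first assume only a lower bound on $H$, and then show that the resulting order $n^2$ is forced by a single plant. Finally, we assume bounds on both sides.

**Overview of the Proofs.** By (9), safety means that the symmetric part of $Z^{-1}$ exceeds $-I$. Large shifts make $Z^{-1}$ nearly a contraction, so the question is whether $Z$ can nearly reverse a vector. A triangular contraction of order $n$ can come within an angle $\pi/(n+1)$ of doing so, which gives the quadratic threshold. When $H$ is bounded, the angle through which $Z$ turns a vector is at most about $(\mu+\nu)\ln n/(\pi\lambda)$. The logarithmic threshold is the value of $\lambda$ at which this equals $\pi$.

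Throughout, $\theta=\pi/(n+1)$.

**Lemma 4.1.** Let $C$ be block lower triangular, with $n$ positive semidefinite diagonal blocks. Then $q^TCq\ge-\|C\|\,|q|^2\cos\theta$.

**Proof.** Assume that $\|C\|\le1$, and write $(Cq)_k=C_{kk}q_k+r_k$. Put

$$a_k=|q_k|,\qquad t_k=\max\{0,-q_k^T(Cq)_k\}/a_k,$$

with $t_k=0$ if $a_k=0$. Then $t_k\le|(Cq)_k|$, and also $t_k\le|r_k|$ because $C_{kk}\succeq0$. Applying $C$ to $(q_1,\dots,q_{k-1},0,\dots,0)$ shows that

$$\sum_{j\le k}t_j^2\le\sum_{j<k}a_j^2.\tag{10}$$

In particular, $t_1=0$.

The numbers $\omega_k=\sin k\theta/\sin(k-1)\theta$, $2\le k\le n+1$, decrease to $\omega_{n+1}=0$. Multiply (10) by $\omega_k-\omega_{k+1}$ and sum over $2\le k\le n$. This gives $\sum_{k\ge2}\omega_kt_k^2\le\sum_{k\ge1}\omega_{k+1}a_k^2$. Hence

$$-2q^TCq\le\sum_{k=2}^n\Big(\frac{a_k^2}{\omega_k}+\omega_kt_k^2\Big)\le\sum_{k=1}^n\frac{\sin(k-1)\theta+\sin(k+1)\theta}{\sin k\theta}\,a_k^2=2|q|^2\cos\theta.\qquad\square$$

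**Theorem 4.1.** Let $\mu>0$, and let $\kappa_k$ be the largest eigenvalue of $D_k$.

(a) Suppose that $H\succeq-\mu I$ and $s>\mu/\sin^2\theta$. Any shifts satisfying

$$\lambda_k\ge s+(s^2+s\kappa_k)^{1/2},\qquad k=n,\dots,1,\tag{11}$$

have $S_k\succeq sI$ and are safe.

(b) If $0<s<\mu/\sin^2\theta$, there is a time-invariant linear-quadratic problem with scalar state and control, and with $H\succeq-\mu I$, on which the shifts given by equality in (11) have $S_k=s$ and fail.

**Proof.** (a) Suppose that $S_j\succeq sI$ for $j>k$. Since $s>\mu$, Eq. (8) gives $D_k\succeq-\mu I$. Thus (11) is well defined and $\lambda_k$ is admissible. Moreover $\lambda_k^2\ge s(\kappa_k+2\lambda_k)$, so $S_k\succeq sI$.

By induction, $S\succeq sI$, and therefore $Z^TZ\succeq(1-\mu/s)I\succ(\cos^2\theta)I$. Hence $\|Z^{-1}\|\cos\theta<1$. Lemma 4.1 shows that (9) is positive definite.

(b) Since $1-\mu/s<\cos^2\theta$, we can choose $\rho$ slightly above $1/\cos\theta$, and then $z$ large, so that

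$$\rho\cos\theta>1+1/z,\qquad(\rho+1/z)^{-2}\ge1-\mu/s.$$

Consider

$$x_1=0,\qquad x_{k+1}=\rho zx_k+u_k,\qquad V=\frac s2\sum_{k=1}^n(z^2x_{k+1}^2-u_k^2).$$

Here $H=s(Z^TZ-I)$ and $Z^{-1}=z^{-1}I-\rho N$, where $N$ has ones on the subdiagonal and zeros elsewhere. The bound $\|Z^{-1}\|\le\rho+1/z$ gives $H\succeq-\mu I$.

By Lemma 3.2(c), the shifts $\lambda_k=s(1+z)$ have $S_k=s$, and they satisfy (11) with equality. The least eigenvalue of the symmetric part of $Z^{-1}$ is $1/z-\rho\cos\theta<-1$. So (9) takes a negative value. □

The plant in (b) depends on $n$ and $s$. The next result uses fixed data and allows arbitrary shifts.

**Theorem 4.2.** The problem

$$x_1=0,\qquad x_{k+1}=2x_k+u_k,\qquad V=\tfrac12x_{n+1}^2-\tfrac12\sum_{k=1}^nx_k^2\tag{12}$$

has a nonsingular Hessian $H\succeq-I$. Every constant shift $\lambda>3/\sin^2\theta$ is safe. There is an absolute constant $c>0$ such that, for all large $n$, every admissible sequence with $\max_k\lambda_k\le cn^2$ fails.

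**Proof.** The states $x_2,\dots,x_{n+1}$ are linear coordinates for $u$, so $H$ is nonsingular. Summing the inequalities $x_k^2\le\frac12(x_{k+1}^2+u_k^2)$ gives $\sum_{k\le n}x_k^2\le x_{n+1}^2+|u|^2$. Thus $H\succeq-I$.

Let $P_k=J_k''$ for $k\le n$, and set $P_{n+1}=1$. Put $\gamma_k=2+\beta_k$. Then $D_k=P_{k+1}$, and

$$\gamma_k=\frac{2\lambda_k}{P_{k+1}+\lambda_k},\qquad P_k=\gamma_k^2P_{k+1}-1,\qquad E_k=P_{k+1}+2\lambda_k.\tag{13}$$

For a constant shift $\lambda\ge3$, the recursion maps $[1,\lambda]$ into itself. Thus $\kappa_k\le\lambda$, and (11) holds with $s=\lambda/3$. Theorem 4.1(a) gives the safety assertion.

Now take any admissible sequence that does not fail, and put $M=\max\{2,\lambda_1,\dots,\lambda_n\}$. It suffices to prove that $n\le C\sqrt M$, where $C$ denotes various absolute constants. By Lemma 3.1,

$$F=x_{n+1}^2+\sum_{k=1}^n\big[E_k(x_{k+1}-\gamma_kx_k)^2-x_k^2\big]\ge0\tag{14}$$

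for all real $x_2,\dots,x_{n+1}$, with $x_1=0$.

*Step 1: Change of Variables.* From (13), $P_k\le M$ and $E_k\le3M$. If $P_{k+1}\le0$, then $\gamma_k\ge2$ and $P_k\le4P_{k+1}-1$. Thus $P_k\le0$, with $k\ge3$, implies that $P_2\le-4^{k-3}$. Admissibility at the first stage requires $-P_2<M$. Consequently,

$$P_k>0\qquad\text{for }k\ge j_0:=3+\lceil\log_4M\rceil.$$

We may assume that $j_0<n$. By (13), $\gamma_k>0$ for $j_0\le k\le n$.

Put $\phi_{j_0+1}=1$, and, for $k>j_0$, put $\phi_{k+1}=\gamma_k\phi_k$ and $m_k=P_k\phi_k^2>0$. Then $m_{k+1}=m_k+\phi_k^2$. In (14), take $x_k=0$ for $k\le j_0$ and $x_k=\phi_k\xi_k$ afterwards. With $\xi_{j_0}=0$, we obtain

$$0\le m_{n+1}\xi_{n+1}^2+\sum_{k=j_0}^nE_k\phi_{k+1}^2(\xi_{k+1}-\xi_k)^2-\sum_{k=j_0+1}^n(m_{k+1}-m_k)\xi_k^2.\tag{15}$$

Call a stage $k>j_0$ *marked* if $\gamma_k^2<3$. At a marked stage, $\lambda_k<7P_{k+1}$, and so

$$E_k\phi_{k+1}^2\le15m_{k+1}.\tag{16}$$

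Denote the marked stages by $j_1<\dots<j_R$, where $R=0$ is allowed.

*Step 2: The Two Ends.* For $k>j_R$, we have $P_k-\frac12\ge3(P_{k+1}-\frac12)$. Hence $n-j_R\le\log_3(2M)$. This finishes the proof if $R=0$.

Let $j_0\le j<k$, with $k$ marked. In (15), let $\xi$ equal 0 up to index $j$, equal 1 from $j+1$ to $k$, and equal $15/16$ afterwards. Using (16), we find that

$$m_{k+1}\le16\,(E_j\phi_{j+1}^2+m_{j+1}).\tag{17}$$

For $(j,k)=(j_0,j_1)$, this gives

$$3^{j_1-j_0-1}\le\phi_{j_1}^2\le m_{j_1+1}\le64M.$$

Thus $j_1\le C\ln M$, which finishes the proof if $R=1$. For $R\ge2$, the choice $(j,k)=(j_1,j_R)$ gives

$$m_{j_R+1}\le256\,m_{j_1+1}.\tag{18}$$

*Step 3: The Middle.* For $1\le r<R$, put $\ell_r=j_{r+1}-j_r$ and $h_r=\min\{r,R-r\}$. Take $\xi_k=h_r$ for $j_r<k\le j_{r+1}$, and $\xi_k=0$ elsewhere. This sequence changes only at marked stages, and by at most 1. Also,

$$m_{j_{r+1}+1}-m_{j_r+1}\ge\phi_{j_{r+1}}^2\ge3^{\ell_r-1}\phi_{j_r+1}^2\ge3^{\ell_r-1}m_{j_1+1}/M.$$

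Therefore (15), (16), and (18) imply that $\sum_rh_r^23^{\ell_r}\le CRM$. Since $\ell^5\le C3^\ell$ and $R\le n$, Hölder's inequality gives

$$j_R-j_1=\sum_r\ell_r\le\Big(\sum_rh_r^2\ell_r^5\Big)^{1/5}\Big(\sum_rh_r^{-1/2}\Big)^{4/5}\le CM^{1/5}n^{3/5}.$$

Altogether, $n\le C\ln M+CM^{1/5}n^{3/5}$. Hence $n\le C\sqrt M$. □

The largest eigenvalue of $H$ in (12) grows exponentially with $n$. We now show that bounding it reduces the dependence on the horizon, but does not remove it. For a matrix $Y$ with $n\times n$ blocks, let $\widetilde Y$ have the blocks $\mathrm{sgn}(j-k)Y_{jk}$.

**Lemma 4.2.** Uniformly in the block size, $\|\widetilde Y\|\le\big((2/\pi)\ln n+O(1)\big)\|Y\|$.

**Proof.** Put $U_t=\mathrm{diag}(e^{ikt}I)$ and

$$K(t)=2\sum_{l=1}^{n-1}\sin lt+\sin nt=(1-\cos nt)\cot(t/2).$$

Then

$$\widetilde Y=\frac1{2\pi i}\int_{-\pi}^{\pi}K(t)\,U_tYU_t^*\,dt.$$

The function $K$ is odd, and it is nonnegative on $(0,\pi)$. Termwise integration gives $\pi^{-1}\int_0^\pi K=(2/\pi)\ln n+O(1)$. □

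**Theorem 4.3.** Fix $\mu>0$, $\nu\ge0$, and $0<\eta<1$. Put

$$\lambda^*=\frac{\mu+\nu}{\pi^2}\ln n.$$

Consider problems with $-\mu I\preceq H\preceq\nu I$, of any state and control dimensions. The following statements hold for all $n$ beyond a bound depending only on $\mu$, $\nu$, and $\eta$.

(a) On every such problem, every sequence with $\min_k\lambda_k\ge(1+\eta)\lambda^*$ is safe.

(b) Every sequence with $0<\lambda_k\le(1-\eta)\lambda^*$ for all $k$ fails on some such linear-quadratic problem with scalar controls.

(c) There is a single such linear-quadratic problem, with vector controls, on which every admissible sequence with $\max_k\lambda_k\le(1-\eta)\lambda^*$ fails.

**Proof.** (a) Put $\lambda=(1+\eta)\lambda^*$ and $s=\lambda^2/(\nu+2\lambda)$. For large $n$, we have $\lambda>s>\mu$. Backward induction with (8) shows that $-\mu I\preceq D_k\preceq\nu I$, that the shifts are admissible, and that $S_k\succeq sI$. The spectrum of $X$ therefore lies in $[-\mu/s,\nu/s]$, an interval of length

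$$\tau=\frac{\mu+\nu}s=\frac{2\pi^2+o(1)}{(1+\eta)\ln n}.$$

For $0\le t\le1$, let $Z(t)$ be the factor of $I+tX$ normalized as in Lemma 3.2(b). It is smooth in $t$, with $Z(0)=I$. Put $\Omega=Z'Z^{-1}$. This matrix is block lower triangular, and

$$Y:=\Omega+\Omega^T=Z^{-T}XZ^{-1}.$$

The symmetric matrix $Y$ is similar to $(I+tX)^{-1}X$. Its spectrum lies in an interval that contains 0 and has length at most $\tau/(1-\tau)$. Subtracting a multiple of $I$ does not change $\widetilde Y$. Centering the spectrum and applying Lemma 4.2, we get

$$\|\widetilde Y\|\le(\tau/\pi)\ln n+o(1).$$

A diagonal block $G$ of $Z(t)$ is the square root of a Schur complement of a principal submatrix of $I+tX$. Its eigenvalues are thus $1+O(\tau)$. It satisfies the Lyapunov equation $GG'+G'G=GY_{kk}G$, so $\|G'\|=O(\tau)$. It follows that $\Omega-\frac12(Y+\widetilde Y)$, which is block diagonal, has norm $O(\tau)$. Hence, uniformly in $t$,

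$$\|\Omega\|\le\frac{\tau\ln n}{2\pi}+o(1)=\frac\pi{1+\eta}+o(1).$$

For $y\ne0$, the unit vector $Z(t)y/|Z(t)y|$ moves with speed at most $\|\Omega\|$. For large $n$, the angle between $y$ and $Zy$ is therefore at most $\pi/(1+\eta/2)$. Thus

$$|Zy|^2+y^TZy\ge|Zy|\,|y|\Big(\sqrt{1-\tau}+\cos\frac\pi{1+\eta/2}\Big)>0,$$

and (9) proves safety.

(b) Put

$$\bar\lambda=(1-\eta)\lambda^*,\qquad\bar s=\bar\lambda/2+\mu,\qquad a=\mu/\bar s,\qquad b=\nu/\bar s,$$

$$\sigma=\ln\frac{1+b}{1-a}=\frac{2\pi^2+o(1)}{(1-\eta)\ln n}.$$

The function $w=(1+i\zeta)/(1-i\zeta)$ maps the unit disk onto the right half-plane. Using the principal logarithm, define

$$h(\zeta)=[(1-a)(1+b)]^{1/4}\exp\Big(-\frac{i\sigma}{2\pi}\log w\Big).$$

This function is analytic in the disk and positive on $(-1,1)$, so its Taylor coefficients are real. It satisfies $1-a\le|h|^2\le1+b$.

Let $Z$ be the lower triangular Toeplitz matrix formed from the first $n$ Taylor coefficients of $h$. It is the compression to polynomials of degree below $n$ of multiplication by $h$ on the Hardy space. The matrix $Z^{-1}$ corresponds in the same way to $1/h$. Therefore

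$$-aI\preceq Z^TZ-I\preceq bI.$$

The diagonal entry of $Z$ is $z=h(0)\ge1-a$. Set $s_k=\lambda_k/(1+z)$, so that $s_k\le\bar\lambda/(2-a)\le\bar s$. Then

$$H=S^{1/2}(Z^TZ-I)S^{1/2}$$

lies between $-\mu I$ and $\nu I$. It is the Hessian of a problem (1): let the state store the previous controls, and let $L_n=\frac12u^THu$ be the only nonzero loss. By Lemma 3.2(c), the given shifts are admissible and produce $Z$.

Now choose $\zeta$ so that

$$|w|=e^{-2\pi^2/\sigma}=n^{-1+\eta+o(1)},\qquad\arg w=-\frac\pi2+\vartheta,\qquad\vartheta=\frac{\pi|\ln(1-a)|}{2\sigma}.$$

Substitution gives $h(\zeta)=-(1-a)^{1/4}$. Also $\vartheta\to\pi\mu/(2\mu+2\nu)>0$, and

$$1-|\zeta|^2=\frac{4\,\mathrm{Re}\,w}{|1+w|^2}\ge|w|\sin\vartheta.$$

Hence $|\zeta|^n\le\exp(-n^{\eta+o(1)})=o(a)$.

The normalized reproducing kernel at $\zeta$ has coefficients $(1-|\zeta|^2)^{1/2}(1,\bar\zeta,\bar\zeta^2,\dots)$. The quadratic form of multiplication by $1/h$ takes the value $1/h(\zeta)$ on it. Its truncation $q\in\mathbb C^n$ differs from it by $|\zeta|^n$ in norm. Consequently, for large $n$,

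$$|q|^2+\mathrm{Re}\,q^*Z^{-1}q\le1-(1-a)^{-1/4}+2(1-a)^{-1/2}|\zeta|^n\le-\tfrac14a+o(a)<0.$$

Since $Z$ is real, either the real or the imaginary part of $q$ makes (9) negative.

(c) On a fixed problem, failure is an open condition on the sequence of shifts. By (b) and compactness, there are finitely many scalar-control problems such that each sequence in $[\mu,\bar\lambda]^n$ fails on at least one of them.

Run these problems in parallel, adding their losses. Append one more control component, with loss $-\frac12\mu u_k^2$. The Hessian bounds are preserved, and the backward run decouples. The last component forces every admissible sequence to have $\lambda_k>\mu$. If also $\max_k\lambda_k\le\bar\lambda$, the sequence fails on one of the other components, and hence on the whole problem. □

Damping does not compensate for a failure.

**Corollary 4.1.** Suppose that a sequence of shifts gives $g^Td>0$ at a policy $\bar u$ of a linear-quadratic problem with $H\succeq-\mu I$. Add $A|u_k-\bar u_k|^4$ to each loss. For large $A$, the new objective is coercive, its Hessian is everywhere bounded below by $-\mu I$, and

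$$V(\bar u+\varepsilon d)>V(\bar u)\qquad\text{for every }\varepsilon>0.$$

A line search with these shifts cannot leave the nonstationary policy $\bar u$.

**Proof.** The added terms are convex and coercive, and they do not alter the backward run at $\bar u$. The change in $V$ is

$$\varepsilon\Big(g^Td+\tfrac12\varepsilon\,d^THd+A\varepsilon^3\sum_k|d_k|^4\Big).$$

The first two terms have positive sum for small $\varepsilon$. For all other $\varepsilon$, the last term dominates once $A$ is large. □

## 5. Examples

**Example 5.1.** Two stages suffice to refute the descent assertion. Let $x_2=u_1$ and

$$V=\tfrac12(5x_2+u_2)^2-\tfrac12u_2^2,\qquad\bar u=(1,-1),\qquad\lambda_1=\lambda_2=2.$$

Then

$$g=(20,5),\qquad H=\begin{pmatrix}25&5\\5&0\end{pmatrix}\succ-I.$$

The backward run gives $D_2=0$ and $\alpha_2=\beta_2=-5/2$. It then gives $D_1=0$, $(Q_1)_u=-5$, and $\alpha_1=5/2$. Both shifted Hessians equal 2. Table 1 compares the two methods. Corollary 4.1 holds here with $A=1$.

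Table 1. Directions for Example 5.1, with the same shift.

| Method | $d$ | $g^Td$ |
|---|---|---|
| Modified Newton | $(-15/29,\,-35/29)$ | $-475/29$ |
| Modified DDP | $(5/2,\,-35/4)$ | $+25/4$ |

**Example 5.2.** Problem (12) suggests why large shifts help so slowly. For a scalar control, the optimal gain associated with the effective shift is $-(Q_k)_{ux}/(D_k+S_k)$. Since $D_k+S_k=(D_k+\lambda_k)^2/E_k$, the gain $\beta_k$ is this optimal gain multiplied by

$$\frac{D_k+\lambda_k}{D_k+2\lambda_k}.$$

When the shift dominates $D_k$, the factor is close to one half. That is the lower end of the classical gain margin of an optimal regulator (Ref. 15), and the margin need not survive an indefinite loss. Indeed, at any positive fixed point $P$ of (13), we have $\gamma^2=1+1/P>1$. The feedback is then unstable, however large the constant shift.

## 6. Carrying the Shift into the Recursion

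Split a constant shift as $\lambda'+\lambda''$, where $\lambda'\ge0$ and $\lambda''>0$. Add $\frac12\lambda'|u_k-\bar u_k|^2$ to each loss, and run (2)–(3) with the shift $\lambda''$. The gains see the whole shift, while the value recursion retains only $\lambda'$. The rule of Ref. 1 is the case $\lambda'=0$, and the limiting case $\lambda''=0$ is the modified Newton method.

**Corollary 6.1.** Fix $\mu>0$ and $\nu\ge0$. The split rule is safe for all horizons and all problems with $-\mu I\preceq H\preceq\nu I$ if and only if $\lambda'\ge\mu$.

**Proof.** The added terms leave $g$ unchanged and replace $H$ by $H+\lambda'I$. If $\lambda'\ge\mu$, this matrix is positive semidefinite. Then (8) gives $D_k\succeq0$, and (4) is positive definite.

If $\lambda'<\mu$, apply Theorem 4.3(b) with the bounds $\mu-\lambda'$ and $\nu+\lambda'$. The fixed shift $\lambda''$ fails on some problem once $n$ is large. □

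Thus no fixed amount of regularization in the gains can make up for negative curvature left in the recursion.

## 7. Conclusions

Positive definiteness of the shifted stagewise Hessians does not make the rule (2)–(3) a descent method. On a fixed scalar plant, the shift that guarantees descent is of order $n^2$ times one that suffices for Newton's method. Even with a bounded Hessian and arbitrarily slight, but fixed, negative curvature, the worst-case threshold grows like $(\mu+\nu)\pi^{-2}\ln n$. Either the rule (11) or retention of a shift of at least $\mu$ in the value recursion restores descent.

The lower bounds concern descent for all gradients. A code that raises the shift after an unsuccessful line search may succeed sooner for the gradient at hand. The problems in Theorem 4.3(b) and (c) have dimensions that grow with $n$. We have not determined the threshold for bounded Hessians in a fixed state dimension.
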